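\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Owner}{\textsf{Owner}}
\newcommand{\Share}{\textsf{Share}}
\newcommand{\Cuts}{\textsf{Cuts}}
\newcommand{\Window}{\textsf{Window}}
\newcommand{\Relay}{\textsf{Relay}}
\newcommand{\Listing}{\textsf{List}}

\title{Exact Dynamic Necklace Splitting in Polylogarithmic Time\\ for a Fixed Number of Colors}
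\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dynamic necklace splitting, a string of $m$ colored beads must stay fairly divided among $k$ agents while beads are relocated, inserted, and deleted. For two colors, Advani, Asudeh, Dehghankar, and Sintos maintain the optimal $2(k-1)$ cuts in linear time per update. We maintain an exactly fair allocation with the same bound on cuts in $O(\log m)$ time per update. The allocation is implicit: the owner of a bead, or the share of an agent, is reported in $O(\log k\log^2 m)$ time. For every fixed number of colors, we maintain exact fairness with $O(k)$ cuts and polylogarithmic update and query time. The previous bounds were $O(k\log m)$ cuts and $O(m/k)$ amortized time per relocation. Our bounds are deterministic, worst-case, and valid for all $k\le m$; the constants and the exponent of the logarithm depend on the number of colors. When insertions and deletions come in multiples of $k$ beads, as in the original model, the cuts can also be stored explicitly, at the price of $\eps k$ extra cuts and $\eps^{-1}\polylog m$ amortized time per bead.
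\end{abstract}

\section{Introduction}
A necklace with beads of $n$ colors can be divided fairly among $k$ agents with $n(k-1)$ cuts, and some necklaces need that many~\cite{Alon}. Advani et al.~\cite{AADS} asked how quickly a fair division can be restored when the necklace changes. We show that, for fixed $n$, polylogarithmic time is enough for an exact division with $O(k)$ cuts, and with the optimal $2(k-1)$ cuts when $n=2$.

\subsection{Problem Setup}
The necklace is a string $S$ of $m$ beads, of which $m_i$ have color $i\in[n]$. Throughout, $n\ge2$ is fixed and $2\le k\le m$. An \emph{allocation} assigns each bead to one of the $k$ agents. It is \emph{fair} if every agent has $\lfloor m_i/k\rfloor$ or $\lceil m_i/k\rceil$ beads of each color $i$. When $k$ divides every $m_i$, as is assumed in~\cite{AADS}, the shares are thus exactly equal. A \emph{cut} is a pair of adjacent beads with different owners.

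An update relocates, inserts, or deletes one bead, with positions given by index. The allocation is read through three queries.
\begin{description}
\item[\Owner] Given an index, return the agent who owns that bead.
\item[\Share] Given an agent, return the intervals of $S$ that the agent owns.
\item[\Cuts] Return all intervals of the allocation, in order, with their owners.
\end{description}
All answers given between two consecutive updates must describe the same fair allocation.

\subsection{Contributions}
All of our algorithms are deterministic and use $O(m)$ space and preprocessing time.
\begin{itemize}
\item For $n=2$, we maintain a fair allocation with at most $2(k-1)$ cuts in $O(\log m)$ worst-case time per update. \Owner{} and \Share{} take $O(\log k\log^2m)$ time (Section~\ref{sec:two}).
\item For every fixed $n$, we maintain a fair allocation with at most $c_n(k-1)$ cuts, where $c_n=2^{O(n^2\log n)}$. Updates, \Owner, and \Share{} take polylogarithmic worst-case time, with an exponent that depends on $n$ (Section~\ref{sec:many}). This is our main technical result.
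\item In the update model of~\cite{AADS}, we maintain an explicit list of cuts. With no extra cuts, insertion and deletion take polylogarithmic time per bead. With $\eps k$ extra cuts, relocation takes $\eps^{-1}\polylog m$ amortized time (Section~\ref{sec:explicit}).
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Earlier algorithms (top, from~\cite{AADS}) and ours (bottom). Here $k'\le k$ counts the agents involved in a repair, and $m'$ is the batch size. \textsf{Approx} is randomized and fair up to a factor $1\pm\eps$; all others are exact. Bounds marked $*$ are amortized. Rows marked $\dagger$ store the allocation implicitly.}
\label{tab:results}
\begin{tabular}{lcccc}
\toprule
Algorithm & $n$ & Update & Cuts & Time per bead\\
\midrule
\textsf{Swap} & $2$ & Adjacent swap & $2(k-1)$ & $O(m/k)$\\
\textsf{Path} & $2$ & Any & $2(k-1)$ & $O(k+k'm/k)$\\
\textsf{BatchPath} & $2$ & Any & $2(k-1)$ & $O(\log k+k'm/(km'))$\\
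\textsf{Approx} & $2$ & Any & $2(k-1)$ & $O(k^24^k\eps^{-2}\log^2m)$\\
\textsf{Fence} & Any & Relocation & $O(nk\log m)$ & $O(m/(kn))^*$\\
\midrule
\Window$^\dagger$ & $2$ & Any & $2(k-1)$ & $O(\log m)$\\
\Relay$^\dagger$ & Fixed & Any & $O(k)$ & $\polylog m$\\
\Listing & $2$ & Batch, $m'\ge k$ & $2(k-1)$ & $O(\log^2m)$\\
\Listing & $2$ & Any & $2(k-1)+\eps k$ & $O(\eps^{-1}\log^2m)^*$\\
\Listing & Fixed & Any & $O(k)$ & $(\polylog m)^*$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:results} sets these bounds beside the earlier ones. The bound for \textsf{Path} is at least of order $\sqrt m$ for every $k$, and it is linear when $k'=\Theta(k)$.

The comparison has two limits. First, the exact algorithms of~\cite{AADS} write the owner on every bead, where it can be read in constant time. We give this up, and we must: with the optimal number of cuts, a relocation can force $\Omega(m)$ beads to change owners (Proposition~\ref{prop:lower}). Second, for $n\ge3$ we do not reach $n(k-1)$ cuts. The constant $c_n$ is large, so the gain over \textsf{Fence} is asymptotic in $m$ for fixed $n$.

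\subsection{Data Structures}
We work on a RAM with words of $\Omega(\log m)$ bits. The beads are the leaves of an AVL tree. Each node stores the \emph{count vector} of its substring, which lists the number of beads of each color. Sections~\ref{sec:two} and~\ref{sec:many} each add one more field, computed from the fields of the node's children.

An update changes $O(\log m)$ nodes. A tree can also be split at an index, and two trees can be concatenated, by creating a logarithmic number of nodes. Queries perform these two operations by path copying, so they never alter the stored tree.

\subsection{Related Work}
Fair splittings with $n(k-1)$ cuts exist by theorems of Goldberg and West~\cite{GW} for $k=2$ and Alon~\cite{Alon} in general. Finding one is PPA-complete for $k=2$ when $n$ is part of the input~\cite{FG}. Alon and Graur~\cite{AG} find a splitting with $O(nk\log m)$ cuts in polynomial time, by rounding a fractional solution at successively finer scales. For two colors, they and Shahbazi et al.~\cite{SSA} obtain $2(k-1)$ cuts by sliding a window around the necklace. The best dynamic bounds we know of are those of Advani et al.~\cite{AADS}, who also maintain $n(k-1)$ cuts in the special case $m=nk$. Advani and Asudeh~\cite{AA} treat a planar two-color variant by dividing recursively among groups of agents, with worst-case update time $O(m\log k)$.

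Several of our tools are borrowed. Br\^anzei and Nisan~\cite{BN} replace moving knives by binary search, as we do for two colors; see also~\cite{DFH}. Answering a query by replaying a small part of a global algorithm is the viewpoint of local computation algorithms~\cite{RTVX}. The summaries in our tree are the kernels of Agarwal, Har-Peled, and Varadarajan~\cite{AHV}, and Nekrich and Smid~\cite{NS} use such summaries for range queries.

The geometry of Section~\ref{sec:many} is closest to work of Feng and Wu~\cite{FW} and Kominers~\cite{Kom}. They express a point as a sum of points from given sets by working scale by scale, the latter using the Shapley--Folkman lemma. Their sets are assumed to be thick in all directions at all scales. The curves that arise from necklaces need not be, and our induction on dimension is designed to do without that assumption.

\subsection{Applications}
The motivating application in~\cite{AADS} is the fair hash map of~\cite{SSA}, in which beads are keys in sorted order, colors are demographic groups, and agents are buckets. An \Owner{} query on the rank of a key evaluates the hash function. For any fixed number of groups, our results therefore keep this function exactly fair with polylogarithmic update and evaluation time. The bounds do not include the cost of physically moving records whose bucket has changed.

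\section{Offline Algorithm}
\label{sec:offline}
Our allocation is defined by a recursion of logarithmic depth, of which a query runs only the part it needs.

\begin{definition}
A \emph{divider with $c$ cuts} is a deterministic procedure whose input is the tree of a necklace with count vector $v$ and a fraction $\alpha\in[\frac13,\frac12]$ of the form $\lfloor k'/2\rfloor/k'$. It returns, as a list of intervals, a set containing exactly $\lfloor\alpha v_i\rfloor$ beads of each color $i$. At most $c$ cuts separate this set from its complement.
\end{definition}

A call of the offline algorithm receives a subsequence $S'$ of $S$ and a range of $k'$ agents. The first call receives $S$ and all agents. If $k'=1$, the agent takes $S'$. Otherwise, we run the divider on $S'$ with $\alpha=\lfloor k'/2\rfloor/k'$. Using $O(c)$ splits and concatenations, we build trees for the returned set and for its complement. We pass the former to the first $\lfloor k'/2\rfloor$ agents and the latter to the rest.

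\begin{lemma}
\label{lem:recursion}
The offline algorithm produces a fair allocation with at most $c(k-1)$ cuts. Suppose that $c$ and $a\ge1$ are constants, and that a call on $s$ beads and $k'$ agents takes $O(\log^a(s+k'))$ time apart from its recursive calls. Then \Owner{} and \Share{} take $O(\log k\log^am)$ time, and \Cuts{} takes $O(k\log^a(2m/k))$ time.
\end{lemma}
\begin{proof}
Fix a color $i$, and put $q=\lfloor m_i/k\rfloor$ and $q'=\lceil m_i/k\rceil$. We claim that every call satisfies $k'q\le v_i\le k'q'$. The first call does. If a call does, then $\alpha v_i$ lies between the integers $\lfloor k'/2\rfloor q$ and $\lfloor k'/2\rfloor q'$, and hence so does $\lfloor\alpha v_i\rfloor$. The same reasoning applies to the remaining $\lceil(1-\alpha)v_i\rceil$ beads. At $k'=1$, the claim gives fairness.

Two adjacent beads with different owners are separated in exactly one call, and they are adjacent in that call's necklace. The divider runs $k-1$ times, so there are at most $c(k-1)$ cuts.

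\Owner{} follows the branch containing the given bead and updates the bead's index at each step. \Share{} follows the branch containing the given agent and carries the list of intervals of $S$ that form $S'$. This list gains at most $c$ entries per step. A branch runs the divider at most $\lceil\log_2k\rceil$ times, which gives the first time bound. Every call is determined by the stored tree, so all answers are consistent.

\Cuts{} runs every call and subdivides one linked list of intervals as it goes. The calls at depth $\ell$ hold $O(2^\ell)$ intervals in total, so the list work is $O(k)$. At depth $\lceil\log_2k\rceil-h$ there are at most $2k/2^h$ calls, each with at most $2^h$ agents and $2^h(m/k+n)$ beads. The total time is
\[
\sum_{h\ge0}\frac{2k}{2^h}\,O\bigl((h+\log(2m/k))^a\bigr)=O\bigl(k\log^a(2m/k)\bigr).\qedhere
\]
\end{proof}

Since $k\log^a(2m/k)=O(m)$, even a full listing of the cuts takes at most linear time.

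\section{Updates with Two Colors}
\label{sec:two}
Call the colors red and blue. In each node we also store the sum of the indices of the red beads, measured within the node's substring. This field is computed from the children in constant time.

Suppose the divider receives $r$ red and $b$ blue beads, with $s=r+b$. Put $r^*=\lfloor\alpha r\rfloor$ and $L=r^*+\lfloor\alpha b\rfloor$. If $L=0$, we return the empty set. Otherwise, for $0\le x<s$, let $f(x)$ be the number of red beads among the $L$ beads that cyclically follow position $x$. The mean of $f$ is $\mu=rL/s$.

We run three binary searches. The first starts from the whole range of $x$ and repeatedly keeps a half on which the mean of $f$ is at least $\mu$. It ends at a position $x^+$ with $f(x^+)\ge\mu$. The second finds $x^-$ with $f(x^-)\le\mu$ in the same way. The third searches between $x^-$ and $x^+$ for a position with $f(x)=r^*$, and we return the corresponding $L$ beads. Let \Window{} be the data structure of Section~\ref{sec:offline} with this divider.

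\begin{theorem}
\label{thm:two}
For $n=2$, \Window{} maintains a fair allocation with at most $2(k-1)$ cuts. In the worst case, an update takes $O(\log m)$ time, \Owner{} and \Share{} take $O(\log k\log^2m)$ time, and \Cuts{} takes $O(k\log^2(2m/k))$ time.
\end{theorem}
\begin{proof}
Let $\xi$ and $\zeta$ be the fractional parts of $\alpha r$ and $\alpha b$. Then $L=\alpha s-\xi-\zeta$, so
\[
\mu-r^*=\frac{\xi b-\zeta r}{s}\in(-1,1).
\]
As $f$ is integer-valued, $f(x^-)\le r^*\le f(x^+)$. The third search keeps one endpoint with $f\le r^*$ and one with $f\ge r^*$ until they are equal or adjacent. Consecutive values of $f$ differ by at most one, so one of the final endpoints has $f=r^*$. Its window has the required counts and needs at most two cuts.

Let $R(y)$ be the number of red beads among the first $y$ beads of the necklace written twice, and let $J(y)$ be the sum of their indices. One descent of the tree computes both. We have
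\[
f(x)=R(x+L)-R(x)\qquad\text{and}\qquad\sum_{x=0}^yR(x)=(y+1)R(y)-J(y).
\]
Thus the sum of $f$ over any range takes $O(\log s)$ time, and the divider takes $O(\log^2s)$ time. Lemma~\ref{lem:recursion} applies with $c=a=2$. An update only modifies the tree.
\end{proof}

\section{Updates with Multiple Colors}
\label{sec:many}
We now build a divider with a constant number of cuts for any fixed $n$. Until the final theorem, $m$ is an upper bound on both the length of the divider's input and the denominator of $\alpha$. A computation is \emph{fast} if it takes $(\log m)^{O(1)}$ time, with constants depending on $n$.

Let $F(x)\in\Z^n$ be the count vector of the first $x$ beads. Moving a cut moves a point along the curve $F$. Our task is therefore to pick one point from each of a few curves so that the points have a prescribed sum. The method of~\cite{AG} reduces the error one scale at a time and spends new cuts at each scale. We instead let two teams of cuts take turns.

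When a team takes over at a finer scale, it can be given a long reach in some direction $u$. We cannot choose $u$, and the team's reach in other directions may be tiny. So, before handing over, the outgoing team removes all but a constant part of the error modulo $u$. That is a problem of the same kind in one dimension fewer.

\subsection{Tracks and Sketches}
For a compact set $P\subset\R^d$, write $h_P(\theta)=\max_{p\in P}\theta\cdot p$ and $w_P(\theta)=h_P(\theta)+h_P(-\theta)$. Sums of sets are Minkowski sums. Support functions add under such sums, so a common summand can be canceled from an inclusion between compact convex sets. For an origin-symmetric convex body $B$, we write $\|\cdot\|_B$ for the norm with unit ball $B$, and $\diam_B$ for diameter in that norm.

A subset $P'\subseteq P$ is an \emph{$\eta$-kernel} of $P$ if $h_P\le h_{P'}+\eta w_P$. Affine maps preserve this property, and a union of $\eta$-kernels is an $\eta$-kernel of the union. The next lemma applies the technique of~\cite{AHV} and is proved in Appendix~\ref{app:kernel}.

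\begin{lemma}
\label{lem:kernel}
The tree can be augmented, in linear time and space, so that a $\frac14$-kernel of $\{F(x),\dots,F(y)\}$ of polylogarithmic size can be computed fast for any $x\le y$. Updates, splits, and concatenations are fast.
\end{lemma}

Fix a surjective linear map $\pi\colon\R^n\to\R^d$ with an integer matrix. Put
\[
Q=\pi(\{0,1\}^n)\qquad\text{and}\qquad U=\pi([-1,1]^n)=\conv(Q-Q).
\]
A \emph{track} is a sequence $p_0,\dots,p_L\in\Z^d$ with $L=O(m)$ and $p_{i+1}-p_i\in U$ for all $i$. A \emph{subtrack} is a contiguous part of this sequence. We refer to a track by its set of points $X=\{p_0,\dots,p_L\}+Q$. Adding $Q$ makes every track full-dimensional, and it will cost only a constant number of beads in the end.

A \emph{sketch} of $X$ is a set $Y=P'+Q$, where $P'$ is a $\frac14$-kernel of $\{p_0,\dots,p_L\}$ that has polylogarithmic size and contains $p_0$ and $p_L$. Write $K=\conv Y$ and $D=K-K$. The kernel inequalities for $\theta$ and $-\theta$ give $w_X\le2w_Y$. Hence
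\begin{equation}
\label{eq:sketch}
U\subseteq D\subseteq\conv(X-X)\subseteq2D.
\end{equation}
We only use tracks for which a sketch of any subtrack can be computed fast. By Lemma~\ref{lem:kernel}, this holds for a track made of one or two affine images of parts of $F$. Every point carries its index and its vertex of $\{0,1\}^n$, so a point chosen on the image of a track can be lifted back. All numerical inputs below are rationals of $O(\log m)$ bits.

A \emph{family} $\cA$ consists of a constant number $N$ of tracks $X_j$, each with a sketch $Y_j$ and the associated bodies $K_j$ and $D_j$. Put
\[
Z(\cA)=\sum_jD_j\qquad\text{and}\qquad E(\cA)=\frac1NZ(\cA).
\]
By~\eqref{eq:sketch}, $U\subseteq E(\cA)$.

\begin{definition}
A family $\cA$ is \emph{$C$-balanced} if $D_j\subseteq C\,E(\cA)$ for all $j$. A point $t$ is \emph{$\gamma$-deep} for $\cA$ if $t+\gamma Z(\cA)\subseteq\sum_jK_j$.
\end{definition}

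In a balanced family, no track is much wider than average in any direction. Both notions are preserved by surjective linear maps.

Set $\delta=1/(4n+4)$. A convex body $K\subset\R^d$ with centroid $o$ satisfies $-(K-o)\subseteq d(K-o)$~\cite{BF}, and so $o+4\delta(K-K)\subseteq K$. Let $o(\cA)$ be the sum of the centroids of the $K_j$. It follows that
\begin{equation}
\label{eq:center}
\text{every point of }o(\cA)+\delta Z(\cA)\text{ is $3\delta$-deep for }\cA.
\end{equation}

The dimension and the number of tracks are constant, and sketches have polylogarithmic size. Hulls, sums, centroids, norms, and inclusion tests for these polytopes can therefore be computed fast and exactly by enumeration.

\subsection{Growing and Balancing Tracks}
We begin with a consequence of the classical construction of an Auerbach basis.

\begin{lemma}
\label{lem:sum}
Let $B\subset\R^d$ be an origin-symmetric convex body, where $1\le d\le n$. Let $Y_1,\dots,Y_N$ be finite sets, and put $Z=\sum_j\conv(Y_j-Y_j)$. Then some vertex $u$ of $Z$ has $\|u\|_B\ge\frac1n\sum_j\diam_BY_j$. In particular, $\sum_j\diam_ZY_j\le n$ if $Z$ is full-dimensional.
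\end{lemma}
\begin{proof}
Choose $\theta_1,\dots,\theta_d$ in the polar of $B$ with the largest absolute determinant. By Cramer's rule, every vector of the polar is a combination of these with coefficients in $[-1,1]$. Hence $\|v\|_B\le\sum_i|\theta_i\cdot v|$ for all $v$, and
\[
\sum_j\diam_BY_j\le\sum_i\sum_jw_{Y_j}(\theta_i)=\sum_ih_Z(\theta_i)\le d\max_{u\in Z}\|u\|_B.
\]
The maximum is attained at a vertex. For the last claim, take $B=Z$.
\end{proof}

\begin{lemma}
\label{lem:grow}
Let $B\supseteq U$ be an origin-symmetric polytope with polylogarithmically many vertices. Given a track whose sketch has $B$-diameter greater than $1$, and an index $i$, we can find fast a subtrack $X'$ containing index $i$ and a sketch $Y'$ of it with
$1<\diam_BY'\le\diam_BX'\le4$.
\end{lemma}
\begin{proof}
Let $X^{(s)}$ be the subtrack of indices within distance $s$ of $i$, and let $Y^{(s)}$ be its sketch. For the whole track, use the given sketch. Since $\diam_BY^{(0)}\le1$, binary search finds an $s$ with $\diam_BY^{(s)}\le1<\diam_BY^{(s+1)}$; this does not require monotonicity. Each point of $X^{(s+1)}$ is within distance $1$ of $X^{(s)}$, and $\diam_BX^{(s)}\le2$ by~\eqref{eq:sketch}. Take $X'=X^{(s+1)}$.
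\end{proof}

Any family can be balanced while leaving half of it untouched.

\begin{lemma}
\label{lem:balance}
A family of $M$ tracks can be made $16n$-balanced fast, by replacing at most $M/2$ of them with subtracks. The other tracks keep their sketches.
\end{lemma}
\begin{proof}
Put $\tau=16n/M$, and let $Z$ denote the body $Z(\cdot)$ of the current family. While some $j$ has $\diam_ZY_j>\tau$, split $X_j$ into two halves that share their middle entry. One half has diameter greater than $\tau/2$, so its sketch has diameter greater than $\tau/4$. Replace $X_j$ by a half whose sketch has this property.

As $U\subseteq Z/M$, a track with at most two entries has diameter at most $2/M$ and is never split. Each track is therefore split $O(\log m)$ times. The final family is $16n$-balanced.

Let $Z_{\mathrm f}$ be the final body. Tracks only shrink, so~\eqref{eq:sketch} gives $Z_{\mathrm f}\subseteq2Z$ for every earlier $Z$. A track that was replaced thus ends with a sketch of $Z_{\mathrm f}$-diameter greater than $\tau/8=2n/M$, as we see from its last replacement. By Lemma~\ref{lem:sum}, there are at most $M/2$ such tracks.
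\end{proof}

\subsection{Reaching a Deep Target}
The core of the divider is the following statement. The error it guarantees does not depend on the lengths of the tracks.

\begin{proposition}
\label{prop:target}
For all integers $0\le d\le n$ and $C\ge16n$, there is an integer $\Gamma(d,C)\ge1$ with the following property. Given a $C$-balanced family of at least $\Gamma(d,C)$ tracks in $\R^d$ and a $3\delta$-deep point $t$, we can find fast points $x_j\in X_j$ with
\[
t-\sum_jx_j\in\Gamma(d,C)\,U.
\]
Moreover, $\Gamma(0,C)=1$ and $\Gamma(d,C)\le(nC)^{O(1)}\,\Gamma(d-1,4d^2C)$, with an absolute constant in the exponent.
\end{proposition}

The case $d=0$ is trivial. For the rest of this subsection, let $d\ge1$ and assume the proposition in dimension $d-1$. We first show how to remove the error modulo a given direction. It is essential that the constant $\beta$ below does not grow with the size of the family.

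\begin{lemma}
\label{lem:handover}
For an integer $C\ge16n$, put
\[
g=2d^2C/\delta+\Gamma(d-1,2d^2C)\qquad\text{and}\qquad\beta=\beta(d,C)=gdC/\delta.
\]
Given a $C$-balanced family $\cA$ of $N\ge\beta$ tracks in $\R^d$, a $\delta$-deep point $t$, and a nonzero $u\in\Z^d$, we can find fast points $x_j\in X_j$ such that
\[
t-\sum_jx_j=\lambda u+e\qquad\text{for some $\lambda\in\R$ and $e\in\beta U$ with }\|\lambda u\|_{E(\cA)}\le\beta.
\]
\end{lemma}
\begin{proof}
Write $E=E(\cA)$. We set aside a small subfamily, round the other tracks, and apply the induction hypothesis to the subfamily.

\emph{Choosing the subfamily.} We choose $g$ disjoint groups of $d$ tracks, one group at a time. In any direction $\theta$, the widths of the sketches not yet chosen sum to at least $(N-gdC)h_E(\theta)\ge\frac N2h_E(\theta)$. One of them therefore has width at least $\frac12h_E(\theta)$. Let $V$ be the union of the sets $Y_j-Y_j$ over the tracks not yet chosen. We have shown that $\frac12E\subseteq\conv V$.

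Pick $b_1,\dots,b_d\in V$ with the largest absolute determinant. By Cramer's rule, $V\subseteq\sum_i[-b_i,b_i]$. Let the next group consist of $d$ unchosen tracks, including ones that supply all the $b_i$. The sum of the $D_j$ over this group contains each segment $[-b_i,b_i]$, and hence contains $\frac1{2d}E$.

The $g$ groups form a family $\cA'$ of $gd$ tracks, and $Z'=Z(\cA')$ satisfies
\begin{equation}
\label{eq:sub}
\frac g{2d}E\subseteq Z'\subseteq gdC\,E.
\end{equation}
By the first inclusion, $\cA'$ is $2d^2C$-balanced.

\emph{Rounding the other tracks.} By depth and~\eqref{eq:sub},
\[
t+\delta NE\subseteq\sum_jK_j\subseteq\sum_{j\notin\cA'}K_j+o(\cA')+gdC\,E.
\]
Since $\delta N\ge gdC$, cancellation gives $t-o(\cA')\in\sum_{j\notin\cA'}K_j$. Write this point as a sum of convex combinations of the sets $Y_j$. The weights solve a linear system with $d$ equations plus one per track. In a basic feasible solution, which we can find by enumeration, at most $d$ of the combinations use more than one point. (This is the Shapley--Folkman lemma~\cite{Starr}.) For $j\notin\cA'$, let $x_j$ be any point used in the $j$th combination. Then
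\[
t':=t-\sum_{j\notin\cA'}x_j\in o(\cA')+dC\,E\subseteq o(\cA')+\frac{2d^2C}gZ'\subseteq o(\cA')+\delta Z'.
\]
By~\eqref{eq:center}, $t'$ is $3\delta$-deep for $\cA'$.

\emph{Passing to the quotient.} Choose $i$ with $u_i\ne0$, and let $\varphi(x)=(u_ix_l-u_lx_i)_{l\ne i}$. This is a surjective integer map to $\R^{d-1}$ with kernel $\R u$. The image of $\cA'$ is $2d^2C$-balanced, and $\varphi(t')$ is $3\delta$-deep for it. As $g\ge\Gamma(d-1,2d^2C)$, the induction hypothesis yields points $x_j\in X_j$ for $j\in\cA'$ such that
\[
r:=t'-\sum_{j\in\cA'}x_j\qquad\text{satisfies}\qquad\varphi(r)\in g\,\varphi(U).
\]
Thus $r=\lambda u+e$ with $e\in gU\subseteq gE$. Finally, $t'\in\sum_{j\in\cA'}K_j$, so~\eqref{eq:sketch} and~\eqref{eq:sub} give $r\in2Z'\subseteq2gdC\,E$. Therefore $\|\lambda u\|_E\le2gdC+g\le\beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:target}]
Put
\[
\beta=\beta(d,2C),\qquad\rho=\delta/4,\qquad M=16n\beta/\delta^2,\qquad\Gamma(d,C)=CM/\delta.
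\]
Let the input family have $N\ge\Gamma(d,C)$ tracks, and let $E_0$ be its body $E(\cdot)$. The $E_0$-diameters of its sketches are at most $C$ and sum to at least $N$. So at least $N/(2C)\ge2M$ of them are at least $\frac12$. From those tracks, choose two disjoint \emph{teams} of $M$ tracks each.

At any time, each input track is either \emph{parked} at one of its points $x_j$ or \emph{active}. An active track is represented by a subtrack, and these subtracks form a family $\cA$. Write $E=E(\cA)$ and $t_\cA=t-\sum_{j\text{ parked}}x_j$. We maintain three invariants.
\begin{enumerate}
\item[(i)] $\cA$ is $2C$-balanced, has at least $M$ tracks, and satisfies $E\subseteq2E_0$.
\item[(ii)] $t_\cA$ is $2\delta$-deep for $\cA$.
\item[(iii)] One team is entirely parked.
\end{enumerate}

\emph{Initialization.} Park one team at arbitrary points of its sketches, and let all other tracks be active in full. Since $CM\le\delta N$, we have $(1-\delta)NE_0\subseteq Z(\cA)\subseteq NE_0$. Hence $\frac12E_0\subseteq E\subseteq2E_0$, and (i) follows. The depth of $t$ gives
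\[
t_\cA+3\delta NE_0\subseteq\sum_{j\in\cA}K_j+CME_0,
\]
and cancellation yields (ii).

\emph{A round.} Suppose that $U\subseteq\rho E$, and let $T$ be the parked team. The input sketch of each track of $T$ has $E$-diameter at least $\frac14>\rho$. Apply Lemma~\ref{lem:grow} to each of these input tracks, with $B=\rho E$ and the index of $x_j$. We obtain a subtrack containing $x_j$, of $E$-diameter at most $4\rho=\delta$, whose sketch has $E$-diameter greater than $\rho$. Apply Lemma~\ref{lem:balance} to these $M$ subtracks, and call the resulting family $\cB$. Balancing only shrinks tracks, so
\begin{equation}
\label{eq:round}
E(\cB)\subseteq\delta E\qquad\text{and}\qquad\sum_{j\in T}x_j-o(\cB)\in\delta ME\subseteq\delta Z(\cA).
\end{equation}
At least $M/2$ sketches were left unchanged. By Lemma~\ref{lem:sum}, $Z(\cB)$ has a vertex $u\in\Z^d$ with
\[
\|u\|_E\ge\frac{M\rho}{2n}=\frac{2\beta}\delta.
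\]

By (ii) and~\eqref{eq:round}, the point $t'=t_\cA+\sum_{j\in T}x_j-o(\cB)$ is $\delta$-deep for $\cA$. Apply Lemma~\ref{lem:handover} to $\cA$, $t'$, and $u$, with balance parameter $2C$. Park the tracks of $\cA$ at the returned points, and make $\cB$ the active family. The new target is
\[
t_\cB=t_\cA+\sum_{j\in T}x_j-\sum_{j\in\cA}x_j=o(\cB)+\lambda u+e.
\]
Here $|\lambda|\le\beta/\|u\|_E\le\delta/2$ and $e\in\beta U\subseteq\frac\beta MZ(\cB)\subseteq\frac\delta2Z(\cB)$. So $t_\cB\in o(\cB)+\delta Z(\cB)$, and~\eqref{eq:center} restores (ii). Invariant (i) holds by Lemma~\ref{lem:balance} and~\eqref{eq:round}. Invariant (iii) holds for the other team.

\emph{Termination.} Each round shrinks $E$ by the factor $\delta$. Initially $E\subseteq O(m)\,U$, and always $U\subseteq E$. After $O(\log m)$ rounds, we therefore have $U\not\subseteq\rho E$. Choose a vertex $u$ of $U$ with $\|u\|_E>\rho$, and apply Lemma~\ref{lem:handover} to $\cA$, $t_\cA$, and $u$. Now every track has a point. Since $|\lambda|\le\beta/\rho$,
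\[
t-\sum_jx_j\in(\beta/\rho+\beta)U\subseteq\Gamma(d,C)\,U.
\]

\emph{Cost.} There are $O(\log m)$ fast steps and $O(\log m)$ calls in dimension $d-1$. Every target is computed afresh from $t$ and a constant number of track points and centroids. Every $u$ is a sum of a constant number of differences of track points. Bit lengths thus do not accumulate over the rounds, and they grow by a constant factor at each of the at most $n$ levels of recursion. The algorithm is fast. The recurrence for $\Gamma$ follows from the definitions of $g$, $\beta$, and $M$.
\end{proof}

\subsection{The \Relay{} Algorithm}
To apply Proposition~\ref{prop:target}, we need a balanced family that covers the whole necklace. From here on, $d=n$ and $\pi$ is the identity. The \emph{prefix track} of the interval of beads $x+1,\dots,y$ is $F(x),\dots,F(y)$. Put $C_1=32n8^n$.

\begin{lemma}
\label{lem:partition}
Let $N_0\ge1$ be a constant. A necklace with at least $N_0$ beads can be partitioned fast into $N$ intervals, with $N_0\le N<2N_0^2$, whose prefix tracks form a $C_1$-balanced family.
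\end{lemma}
\begin{proof}
Start from any partition into $N_0$ nonempty intervals. When there are $N$ intervals, let $Z_N$ be the body $Z(\cdot)$ of their family, and put $\tau=C_1/N$. If the family is not $C_1$-balanced, some sketch has $Z_N$-diameter greater than $\tau$. Apply Lemma~\ref{lem:grow} at the first index of that track, with $B=\frac\tau8Z_N\supseteq U$, and split the interval where the resulting subtrack ends. The left track has $Z_N$-diameter in $(\tau/8,\tau/2]$, so the right track has diameter greater than $\tau/2$. Both intervals are nonempty, because a track with one entry has diameter at most $1/N$. Repeat until the family is balanced.

To bound the number of splits, consider $W_N=\sum_j\conv(X_j-X_j)$. By~\eqref{eq:sketch}, $W_N\subseteq2Z_N$. The two parts of a split track share a point, so their widths sum to at least its width, and $W_N\subseteq W_{N+1}$. Every interval lies inside an initial one, so $W_N\subseteq NW_{N_0}$.

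Suppose the process passes from $N$ to $2N$ intervals. At least $N$ of those $2N$ tracks were created during this phase. A track created when there were $s$ intervals, with $N\le s<2N$, has $Z_s$-diameter greater than $C_1/(16N)$. Since $Z_s\supseteq\frac12W_N$, its $W_N$-diameter exceeds $C_1/(32N)$. By Lemma~\ref{lem:sum}, after scaling down, there is a $z\in W_{2N}$ with $\|z\|_{W_N}=C_1/(32n)=8^n$. The bodies
\[
\tfrac12W_N+i8^{-n}z,\qquad i\in\Z,\ |i|\le8^n/2,
\]
have disjoint interiors and lie in $W_{2N}$. Hence $\vol W_{2N}\ge4^n\vol W_N$.

If the process reaches $2^rN_0$ intervals, it follows that $4^{rn}\le(2^rN_0)^n$, that is, $2^r\le N_0$. So it stops with fewer than $2N_0^2$ intervals.
\end{proof}

We can now describe the divider. Put $\Gamma=\Gamma(n,2C_1)$, and let $v$ be the count vector of the input. If there are fewer than $\Gamma$ beads, we return the first $\lfloor\alpha v_i\rfloor$ beads of each color $i$. Otherwise, we apply Lemma~\ref{lem:partition} with $N_0=\Gamma$ to obtain intervals $I_1,\dots,I_N$.

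Let $0=p_0,\dots,p_L=v^j$ be the count vectors of the prefixes of $I_j$. The \emph{loop track} of $I_j$ is
\[
p_0,\dots,p_L,\ v^j-p_1,\dots,v^j-p_L.
\]
Each entry is the count vector of a prefix or a suffix of $I_j$. Let $Y_j$ be the sketch from Lemma~\ref{lem:partition}, translated so that its track starts at $0$. We give the loop track the sketch $Y_j^\circ=Y_j\cup(v^j+\one-Y_j)$, where $\one$ is the all-ones vector. This is a sketch because $\one-Q=Q$.

We apply Proposition~\ref{prop:target} to the loop tracks with target $t=\alpha v+\frac N2\one$. From each $I_j$, we select the prefix or suffix named by the index of $x_j$. Finally, we add or remove single beads until exactly $\lfloor\alpha v_i\rfloor$ beads of each color $i$ are selected. Let \Relay{} be the data structure of Section~\ref{sec:offline} with this divider, all ties being broken by a fixed rule.

\begin{theorem}
\label{thm:many}
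For every fixed $n\ge2$, there are constants $c_n=2^{O(n^2\log n)}$ and $a=a(n)$ such that \Relay{} maintains a fair allocation with at most $c_n(k-1)$ cuts. It uses $O(m)$ space and preprocessing time. In the worst case, an update takes $O(\log^am)$ time, \Owner{} and \Share{} take $O(\log k\log^am)$ time, and \Cuts{} takes $O(k\log^a(2m/k))$ time.
\end{theorem}
\begin{proof}
We first check the hypotheses of Proposition~\ref{prop:target}. Let $K_j^\circ$ and $D_j^\circ$ be the bodies of $Y_j^\circ$. The two sets that form $Y_j^\circ$ have equal widths and both contain $0$. So $D_j\subseteq D_j^\circ\subseteq2D_j$, and the loop tracks are $2C_1$-balanced. By central symmetry,
\[
K_j^\circ=\tfrac12(v^j+\one)+\tfrac12D_j^\circ.
\]
Since $v^j\in D_j^\circ$ and $|\alpha-\frac12|\le\frac16$, we get $\alpha v^j+\frac12\one+\frac13D_j^\circ\subseteq K_j^\circ$. Summing over $j$ shows that $t$ is $\frac13$-deep, and $\frac13\ge3\delta$.

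The returned points satisfy $\|t-\sum_jx_j\|_\infty\le\Gamma$. Each $x_j$ is the count vector of the selected part of $I_j$ plus a vector in $\{0,1\}^n$. The number of selected beads of color $i$ is therefore within $\Gamma+N/2$ of $\alpha v_i$. At this point there are fewer than $2N$ cuts. The last step changes at most $n(\Gamma+N/2+1)$ beads, and each change adds at most two cuts. A suitable bead is found fast by searching the constantly many selected or unselected intervals with the stored count vectors. In total there are $O(n\Gamma^2)$ cuts.

In the recurrence for $\Gamma$, the balance parameter never exceeds $2C_1(4n^2)^n=2^{O(n\log n)}$. The recurrence has $n$ levels, so $\Gamma=2^{O(n^2\log n)}$. The divider is fast, and the theorem follows from Lemmas~\ref{lem:recursion} and~\ref{lem:kernel}.
\end{proof}

In particular, building the tree and calling \Cuts{} once splits a static necklace fairly with $O(k)$ cuts in $O(m)$ time, for every fixed $n$.

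\section{Explicit Cuts}
\label{sec:explicit}
In this section we adopt the update model of~\cite{AADS}. Thus $k$ divides every $m_i$, and an insertion or deletion involves a multiple of $k$ beads of one color. Let $(c,a)$ be $(2,2)$ if $n=2$, and $(c_n,a(n))$ otherwise.

Alongside \Window{} or \Relay, we keep the intervals of an allocation in a second balanced tree, with their lengths and owners. To \emph{rebuild} this tree, we call \Cuts. Given $\eps\in[0,1]$, we handle up to $\lfloor\eps k/2\rfloor$ relocations after each rebuild as \textsf{Fence}~\cite{AADS} does: the moved bead keeps its owner and becomes an interval by itself. Any further relocation triggers a rebuild. So does any insertion, deletion, or batch of at least $k$ relocations. We name this algorithm \Listing.

\begin{theorem}
\label{thm:explicit}
In this model, \Listing{} explicitly maintains a fair allocation with at most $c(k-1)+\eps k$ cuts, and it finds the owner of a bead in $O(\log k)$ time. Insertions, deletions, and batches of at least $k$ relocations take $O(\log^am)$ time per bead. A single relocation takes $O(k\log^a(2m/k))$ worst-case time and, if $\eps>0$, $O(\eps^{-1}\log^am)$ amortized time.
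\end{theorem}
\begin{proof}
Between rebuilds, no bead changes owner, so the allocation stays fair. Each relocation adds at most two intervals, which gives the bound on cuts. The second tree has $O(k)$ leaves, so it is searched and modified in $O(\log k)$ time.

Updating the first tree costs $O(\log^am)$ per bead. A rebuild costs $O(k\log^a(2m/k))$, a bound that also covers one such update. We charge the rebuild either to a batch of at least $k$ beads or to $\lfloor\eps k/2\rfloor+1\ge\eps k/2$ relocations.
\end{proof}

With the optimal number of cuts, relocations can force many changes. Polylogarithmic update time for all $k$ is therefore impossible if owners are written on the beads, or if each cut is recorded by the two beads it separates.

\begin{proposition}
\label{prop:lower}
Suppose $n=2$ and a fair allocation with at most $2(k-1)$ cuts is maintained.\footnote{The proof is in Appendix~\ref{app:lower}.}
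\begin{enumerate}
\item[(a)] If $k=2$ and $m\ge8$ is a multiple of $4$, two relocations can force $m/2-2$ beads to change owners.
\item[(b)] If $m\ge4k$ is a multiple of $2k$, one relocation can force $k-1$ cuts to be replaced.
\end{enumerate}
\end{proposition}

\begin{thebibliography}{99}
\bibitem{AA} R. Advani and A. Asudeh. Splitting planar necklaces with few straight cuts. arXiv:2610.27956, 2026.
\bibitem{AADS} R. Advani, A. Asudeh, M. Dehghankar, and S. Sintos. Dynamic necklace splitting. In \emph{ICDT}, pages 19:1--19:20, 2026. arXiv:2510.00162.
\bibitem{AHV} P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan. Approximating extent measures of points. \emph{Journal of the ACM}, 51(4):606--635, 2004.
\bibitem{Alon} N. Alon. Splitting necklaces. \emph{Advances in Mathematics}, 63(3):247--253, 1987.
\bibitem{AG} N. Alon and A. Graur. Efficient splitting of necklaces. In \emph{ICALP}, pages 14:1--14:17, 2021.
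\bibitem{BF} T. Bonnesen and W. Fenchel. \emph{Theorie der konvexen K\"orper}. Springer, 1934.
\bibitem{BN} S. Br\^anzei and N. Nisan. The query complexity of cake cutting. arXiv:1705.02946, 2017.
\bibitem{DFH} A. Deligkas, A. Filos-Ratsikas, and A. Hollender. Two's company, three's a crowd: Consensus-halving for a constant number of agents. arXiv:2007.15125, 2020.
\bibitem{FW} D.-J. Feng and Y.-F. Wu. On arithmetic sums of fractal sets in $\R^d$. arXiv:2006.12058, 2020.
\bibitem{FG} A. Filos-Ratsikas and P. W. Goldberg. The complexity of splitting necklaces and bisecting ham sandwiches. In \emph{STOC}, 2019.
\bibitem{GW} C. H. Goldberg and D. B. West. Bisection of circle colorings. \emph{SIAM Journal on Algebraic Discrete Methods}, 6(1):93--106, 1985.
\bibitem{Kom} S. D. Kominers. An improved bound for sumsets of thick compact sets via the Shapley--Folkman theorem. arXiv:2604.04889, 2026.
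\bibitem{NS} Y. Nekrich and M. Smid. Approximating range-aggregate queries using coresets. In \emph{CCCG}, 2010.
\bibitem{RTVX} R. Rubinfeld, G. Tamir, S. Vardi, and N. Xie. Fast local computation algorithms. In \emph{Innovations in Computer Science}, 2011.
\bibitem{SSA} N. Shahbazi, S. Sintos, and A. Asudeh. FairHash: A fair and memory/time-efficient hashmap. \emph{Proceedings of the ACM on Management of Data}, 2(3), 2024.
\bibitem{Starr} R. M. Starr. Quasi-equilibria in markets with non-convex preferences. \emph{Econometrica}, 37(1):25--38, 1969.
\end{thebibliography}

\appendix

\section{Maintaining Kernels}
\label{app:kernel}
\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
We first reduce a finite set $P\subset\Z^n$ to a small $\eta$-kernel. Fix $p_0\in P$. Among the vectors of $P-p_0$, choose a basis $b_1,\dots,b_r$ of their span with the largest $r$-dimensional volume. By Cramer's rule, every vector of $P-p_0$ has coordinates in $[-1,1]$ in this basis. Divide the coordinate cube into cells of side $\eta/n$, and keep one point from each occupied cell. At most $(2n/\eta+1)^n$ points remain. Two points $p,p'$ in the same cell satisfy
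\[
|\theta\cdot(p-p')|\le\frac\eta n\sum_i|\theta\cdot b_i|\le\eta\,w_P(\theta),
\]
so the kept points form an $\eta$-kernel. For fixed $n$, the construction takes polynomial time.

Each node stores a kernel of the set of count vectors of the prefixes of its substring, with each point labeled by its prefix length. A leaf stores both of its vectors. A node of height $\ell\ge1$ translates its right child's kernel by its left child's count vector, adds the left child's kernel, and reduces the union with $\eta=1/(4\ell(\ell+1))$. An $\eta$-kernel of an $\eta'$-kernel is an $(\eta+\eta')$-kernel, and $\sum_{\ell\ge1}1/(4\ell(\ell+1))=\frac14$. Thus every node holds a $\frac14$-kernel.

A node of height $\ell\ge1$ holds $O(\ell^{2n})$ points and is computed from its children in $\ell^{O(1)}$ time. An AVL tree has at most $(2/3)^\ell m$ nodes of height $\ell$, so total space and construction time are $O(m)$. An update, split, or concatenation recomputes $O(\log m)$ nodes and is therefore fast.

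Finally, the beads $x+1,\dots,y$ are the disjoint union of the substrings of $O(\log m)$ nodes. We translate the kernel of each such node by the value of $F$ at its left end, and return the union together with $F(x)$ and $F(y)$.
\end{proof}

\section{Changes Forced by Relocation}
\label{app:lower}
\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(a) Take two red beads followed by blue beads numbered $1,\dots,m-2$. One cut must separate the red beads. More than $m/2$ beads lie to its right, so the other cut lies there too. The middle piece is then one agent's whole share, and it contains the blue beads $1,\dots,m/2-1$.

Now move both red beads to just after blue bead $m/4$. By the same argument, one agent owns exactly the blue beads $m/4+1,\dots,3m/4-1$. The two sets of blue beads have a symmetric difference of size $m/2$. Hence $m/2$ blue beads change owners if the same agent holds the middle piece both times, and $m/2-2$ do otherwise.

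(b) Take $m/2$ red beads followed by $m/2$ blue beads, and put $s=m/(2k)\ge2$. Each half meets all $k$ agents, so it contains at least $k-1$ cuts, and therefore exactly $k-1$. The red half is thus cut into runs of $s$ beads. Number the red beads in order, and move the first one to the end of the red half. For $1\le i<k$, the adjacent beads $is$ and $is+1$ have different owners before the move and the same owner after it.
\end{proof}

\end{document}
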